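# On the Cost of Turning a Linear Belief Compression into a POMDP

Claude

*Autonomous unpublished manuscript*

*Upper and lower bounds on the number of states*

**Abstract.** A linearly compressed partially observable Markov decision process (POMDP) is in general not a POMDP, which prevents the use of solvers such as SARSOP. This paper studies how many states are needed to turn a lossless compression of dimension $d$ into a genuine POMDP that gives every plan its original value, when the discount factor may be changed. Let $\eta\in[1/2,1)$ be the original discount, let $q$ bound the number of action–observation pairs, and put $h=\ln q/\ln(1/\eta)$. For $d\ge3$ and $q_0\le q\le q_0^d$, where $q_0$ is an absolute constant, the worst-case number of states is $\binom{d+\lceil h\rceil}{d}^{\Theta(1)}$. If also $h\ge d$, it is $(\Theta(h/d))^{(d-1)/2}$. For fixed $\eta$ and any fixed $q\ge2$, it lies between $d^{h/2-2-o(1)}$ and $O(d^{h/2+1})$. The lower bounds apply to every value-preserving POMDP, however it is constructed.

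## 1 Introduction

The cost of planning in a POMDP depends heavily on the dimension of its beliefs. Linear belief compression reduces this dimension by a linear map. Poupart and Boutilier (2002) gave conditions under which the reduction is lossless, in the sense that every policy keeps its value.

Wang, Crook, Tang and Lemon (2015) re-examined these methods. They showed that a compressed model can break both the contraction of the Bellman operator and the pruning of $\alpha$-vectors. They also found that SARSOP (Kurniawati et al. 2008), run on the uncompressed problem, usually does better. Their paper closes by asking whether the two approaches can be combined. Their tentative answer is negative, because SARSOP's bounds require beliefs to be probability distributions.

One way to combine them is to convert the compressed model into a genuine POMDP, which we call a *surrogate*. Any solver then applies unchanged. The contraction condition of Wang et al. (Lemma 2) suggests how to do this, since it allows a compression to expand norms by any factor below $1/\eta$. We spend this allowance on restoring nonnegativity, and determine how many states it takes.

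Related questions have a long history. A low-dimensional linear model need not have a small nonnegative realisation (Jaeger 2000; Benvenuti and Farina 2004). Turakainen (1969) converts a $d$-dimensional linear automaton into a probabilistic one with $O(d)$ states, but damps its output by a constant factor at every step. Damping is harmless for language recognition with a cutpoint, the setting of recent work such as Chen and Wu (2026). A change of discount, however, can only offset a factor larger than $\eta$. Such mild damping can be achieved by approximating an invariant norm with a polytope (Protasov 1996). With the estimate of Naszódi et al. (2020), this takes $(C/(1-\eta))^{(d-1)/2}$ vertices. The closest lower bound we know comes from the location of eigenvalues of stochastic matrices (Karpelevich 1951), and gives order $(1-\eta)^{-1/2}$ for a planar rotation.

After fixing definitions (§2), we construct surrogates whose size does not depend on the original number of states (§3). Write $K$ for the worst-case size, with $d,q,\eta,h$ as in the abstract. Our main contribution is a set of lower bounds. For $d\ge3$ and $q_0\le q\le q_0^d$, they give (§4)

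$$
\ln K=\Theta\!\left(\ln\binom{d+\lceil h\rceil}{d}\right),
\qquad\text{and}\qquad
\Big(\frac{ch}{d}\Big)^{\frac{d-1}{2}}\le K\le\Big(\frac{Ch}{d}\Big)^{\frac{d-1}{2}}\quad\text{if }h\ge d .
$$

Thus for fixed $q$ in this range and $h\ge d$, the base in the polytope estimate can be divided by a factor of order $d$, and no construction does better. For fixed $\eta$ and $q\ge2$, we show that $K$ is polynomially bounded in $d$, and we locate the degree to within an additive $3$ (§5). We then conclude (§6).

## 2 POMDP Basics

A POMDP is a tuple $\langle\mathcal S,\mathcal A,\mathcal Z,T,\Omega,R,\eta\rangle$ with finite sets of states, actions and observations, together with an initial belief $b_0$. Put $T^{a,z}_{ss'}=T(s'|s,a)\Omega(z|s',a)$ and $R_{\max}=\max|R(s,a)|$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The Euclidean norm is $|\cdot|$.

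### 2.1 Plans and Values

For a history $w=(a_1,z_1)\cdots(a_t,z_t)$, let $T^w=T^{a_1,z_1}\cdots T^{a_t,z_t}$ and

$$
f(w,a)=\eta^{t}\,b_0^\top T^wR_{\cdot,a}.
$$

A *plan* of depth $n$ assigns an action to each observation sequence of length less than $n$. Its value is the sum of $f(w,a)$ over the pairs $(w,a)$ consistent with it. A POMDP is *blind* if $|\mathcal Z|=1$. Plans are then action sequences, and each $f(w,a)$ is the difference of two plan values.

### 2.2 Linear Belief Compression and Surrogates

Following Poupart and Boutilier (2002), a *lossless compression of dimension $d$* is a matrix $F\in\mathbb R^{|\mathcal S|\times d}$, with matrices $\tilde R$ and $\tilde T^{a,z}$, such that

$$
R=F\tilde R,\qquad T^{a,z}F=F\tilde T^{a,z}\quad\text{for all }a,z. \tag{1}
$$

**Definition.** A *surrogate* of a POMDP is a finite POMDP with the same actions and observations, in which every plan has the same value. Its states, initial belief, dynamics, rewards and discount $\eta'\in(0,1)$ are otherwise arbitrary. Let $K=K(d,q,\eta)$ be the least $k$ such that every POMDP with discount $\eta$, with $|\mathcal A||\mathcal Z|\le q$, and with a lossless compression of dimension at most $d$, has a surrogate with at most $k$ states.

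Primes mark the data of a surrogate. Equality of values extends to infinite plans by taking limits. Hence an $\varepsilon$-optimal plan for a surrogate is $\varepsilon$-optimal for the original, and any bound that a solver certifies at the initial belief transfers as well.

Throughout, $d\ge2$, $q\ge2$ and $1/2\le\eta<1$. We put

$$
h=\frac{\ln q}{\ln(1/\eta)},\qquad\text{so that}\qquad q=\eta^{-h}\le2^h\quad\text{and}\quad h\ge1 .
$$

Up to a constant factor, $h$ is the logarithm of the number of histories within one effective horizon.

We always have $K\ge d$. To see this, take a blind chain with one action $a$ that passes through $d$ states and is then absorbed, with a reward only in the $d$-th state. The indicators of the $d$ states give a lossless compression. The matrix $(f(a^{i+j},a))_{0\le i,j<d}$ is nonsingular, and it factors through the state space of any surrogate.

## 3 Surrogates from Linear Belief Compression

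### 3.1 Construction

A lossless compression may have negative entries, but it remains nonexpansive in a suitable norm.

**Lemma 1.** *Suppose a POMDP has a lossless compression of dimension at most $d$, or its reachable beliefs span at most $d$ dimensions. Then there are a normed space $X$ of row vectors with $\dim X\le d$, a vector $x_0$ with $\|x_0\|\le1$, linear maps $\tilde T^{a,z}$ on $X$, and functionals $\tilde R_{\cdot,a}$, such that for all $w$, $a$ and $x\in X$,*

$$
x_0\tilde T^w\tilde R_{\cdot,a}=b_0^\top T^wR_{\cdot,a},\qquad
\sum_z\|x\tilde T^{a,z}\|\le\|x\|,\qquad
|x\tilde R_{\cdot,a}|\le R_{\max}\|x\| .
$$

*Proof.* The matrices $T^{a,z}$ are nonnegative and their sum over $z$ is stochastic. Therefore $\sum_z\|y^\top T^{a,z}\|_1\le\|y\|_1$ for every $y$.

In the first case, let $X$ be the row space of $F$, with $x_0=b_0^\top F$ and $\|x\|=\min\{\|y\|_1:y^\top F=x\}$. By (1), $x=y^\top F$ implies $x\tilde T^{a,z}=y^\top T^{a,z}F$ and $x\tilde R=y^\top R$. The three claims follow.

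In the second case, the span of the reachable beliefs is invariant under each $T^{a,z}$. Take this span with the $\ell_1$ norm. ∎

The surrogate will track a vector of $X$ exactly for $\ell$ steps, shrinking it slightly at each step. It then rounds the vector, without bias, to a vertex of a polytope. Trading the accuracy of a norm against the length of matrix products is a familiar device for the joint spectral radius (see Ahmadi et al. 2014).

**Lemma 2.** *Let $B$ be the unit ball of $X$. Suppose that a finite set $V\subset B$, an integer $\ell\ge1$ and a number $\gamma\in(\eta,1]$ satisfy $\gamma^\ell B\subset\operatorname{conv}V$. Then there is a surrogate with discount $\eta/\gamma$, rewards bounded by $R_{\max}$, and at most $2(|V|+1)q^\ell$ states.*

*Proof.* For each $u\in B$ and each action $a$, Lemma 1 lets us choose a distribution $p(\cdot|u,a)$ on $\mathcal Z$ with $\|u\tilde T^{a,z}\|\le p(z|u,a)\|u\|$. Define

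$$
u^{a,z}=\gamma\,u\tilde T^{a,z}/p(z|u,a),
$$

with $u^{a,z}=0$ if the denominator vanishes. Then $\|u^{a,z}\|\le\gamma\|u\|$. Iterating defines $u^w$ for every history $w$.

The states are the pairs $(v,w)$ with $v\in V\cup\{x_0\}$ and $|w|<\ell$. The initial state is $(x_0,\emptyset)$. The state $(v,w)$ has the label $u=v^w$. Under action $a$ it earns $u\tilde R_{\cdot,a}$ and emits $z$ with probability $p(z|u,a)$. It then moves as follows.

- If $|w|<\ell-1$, it moves to $(v,w(a,z))$.
- If $|w|=\ell-1$, then $\|u^{a,z}\|\le\gamma^\ell$, so $u^{a,z}$ is the mean of a distribution on $V$. It draws $v'$ from this distribution and moves to $(v',\emptyset)$.

Let $U$ be the matrix whose rows are the labels. In both cases $T'^{a,z}U=\gamma U\tilde T^{a,z}$, and $R'=U\tilde R$. Hence

$$
b_0'^\top T'^wR'_{\cdot,a}=\gamma^{|w|}\,x_0\tilde T^w\tilde R_{\cdot,a}.
$$

With discount $\eta/\gamma$, this gives $f'=f$.

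There are at most $2(|V|+1)q^{\ell-1}$ pairs $(v,w)$. Finally, record the last observation in the state, so that observations have the form $\Omega(z|s',a)$. This costs a factor $|\mathcal Z|\le q$. ∎

### 3.2 Size of the Surrogate

We use two results about an origin-symmetric convex body $B$ of dimension at most $d$.

**(P1)** (Barvinok 2014, a consequence of Theorem 1.1.) Let $j\ge1$ be an integer and $\tau^j=6\binom{d+j}{j}^{1/2}$. Then some $V\subset B$ with $|V|\le8\binom{d+j}{j}$ satisfies $\tau^{-1}B\subset\operatorname{conv}V$.

**(P2)** (Naszódi et al. 2020.) For $0<\varepsilon<1/2$, some $V\subset B$ with $|V|\le C^d\varepsilon^{-(d-1)/2}$ satisfies $(1-\varepsilon)B\subset\operatorname{conv}V$.

**Theorem 1.** *For every integer $j\ge1$,*

$$
K\le18\,q\,6^{h/j}\binom{d+j}{j}^{1+h/(2j)}. \tag{2}
$$

*If $h\ge d$, then*

$$
K\le q\,(Ch/d)^{(d-1)/2}, \tag{3}
$$

*and this size is achieved with discount $\sqrt\eta$. The same sizes suffice for POMDPs whose reachable beliefs span at most $d$ dimensions.*

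*Proof.* For (2), take $V$ and $\tau$ from (P1). Let $\ell$ be the least integer with $\eta^\ell<1/\tau$, and put $\gamma=\tau^{-1/\ell}>\eta$. Then $q^{\ell-1}=\eta^{-h(\ell-1)}\le\tau^h$. Lemma 2 gives at most $18\binom{d+j}{j}q\tau^h$ states.

For (3), take $\gamma=\sqrt\eta$ and $\ell=\lceil d/\ln q\rceil$, so that $e^d\le q^\ell\le qe^d$. Then $\gamma^\ell\le e^{-d/(2h)}\le1-d/(4h)$. Apply (P2) with $\varepsilon=d/(4h)$, followed by Lemma 2. ∎

The last sentence of Theorem 1 covers the low-rank belief spaces that motivate the projective NMF method of Wang et al.

## 4 Limits of Surrogates

The states of an arbitrary surrogate need not correspond to points of the compressed space, so a lower bound for polytopes does not suffice. Instead, we feed random actions to a POMDP that rotates a hidden vector. We then bound how long any $k$-state process can stay correlated with that vector.

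### 4.1 A Small Set of Mixing Actions

Let $\sigma$ be the uniform probability measure on the sphere $S^{d-1}$, and let $\Pi$ project $L^2(\sigma)$ onto the constants. For a finite list $\mathcal G$ of orthogonal matrices, put $P\varphi(x)=\mathbb E_{g\in\mathcal G}\,\varphi(gx)$.

Say that a finite subset $\Sigma$ *controls* a compact group $\Gamma$ with constant $C$ if

$$
\sup_{g\in\Gamma}\|g\varphi-\varphi\|\le C\max_{g\in\Sigma}\|g\varphi-\varphi\|
$$

for every vector $\varphi$ in every continuous unitary representation of $\Gamma$. We use two known facts.

**(E1)** Every symmetric group is controlled, with an absolute constant, by a set of absolutely bounded size. This is the Kazhdan-constant form of Kassabov (2007, Theorem 3).

**(E2)** A finite set controls $SO(3)$. Indeed, Lubotzky et al. (1986) give six rotations with $\|P-\Pi\|=\sqrt5/3$ on $L^2(S^2)$, and every irreducible representation of $SO(3)$ occurs in that space.

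The next lemma combines these facts with the coupling for Kac's walk of Pillai and Smith (2017), in the parallel form used by Lu et al. (2024).

**Lemma 3.** *There are absolute constants $q_0$ and $c_0>0$ with the following property. For all $d\ge3$ and $q\ge q_0$, some list $\mathcal G$ of at most $q$ matrices in $O(d)$ satisfies $\|P-\Pi\|\le\lambda$, where $\lambda:=q^{-c_0}$.*

*Proof.* Put $m=\lfloor d/3\rfloor$, so that $2m/d\ge2/5$. Let $M$ be a set of $m$ disjoint coordinate pairs. Let $P_M$ average a function over independent uniform rotations in these $m$ planes. Put $W=\mathbb E_MP_M$, with $M$ uniform.

*Step 1: $\|W-\Pi\|\le\sqrt{0.9}$.* The operator $W$ is self-adjoint, preserves polynomials of bounded degree, and commutes with sign changes of coordinates. It therefore suffices to consider a mean-zero polynomial eigenfunction $\varphi$ that is even or odd in each coordinate.

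If $\varphi$ is odd in $x_i$, then $P_M\varphi=0$ whenever $M$ covers $i$. The eigenvalue then has modulus at most $1-2m/d\le3/5$.

Otherwise $\varphi$ is a polynomial in $p=(x_1^2,\dots,x_d^2)$. On these variables, $W$ is the Markov operator that replaces each matched pair $(p_i,p_j)$ by $(p_i+p_j)(\cos^2\theta,\sin^2\theta)$, with independent uniform angles. Run two copies with the same matching and angles. Let $\Delta$ and $\Delta'$ be their differences before and after one step. Since $\mathbb E(\cos^4\theta+\sin^4\theta)=3/4$,

$$
\mathbb E|\Delta'|^2=|\Delta|^2+\mathbb E\sum_{\{i,j\}\in M}\Big(\tfrac32\Delta_i\Delta_j-\tfrac14(\Delta_i^2+\Delta_j^2)\Big)\le0.9\,|\Delta|^2 .
$$

Here the cross terms have nonpositive mean, because $\sum_i\Delta_i=0$ and all pairs are equally likely. As $\varphi$ is Lipschitz in $p$, we get $|W^n\varphi(p)-W^n\varphi(p')|=O(0.9^{n/2})$. As $\varphi$ is not constant, its eigenvalue has modulus at most $\sqrt{0.9}$.

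*Step 2: a bounded list.* Take the permutation matrices from (E1), and the matrices $\operatorname{diag}(g,\dots,g,I)$ with $m$ copies of an element $g$ from (E2). Add at least one identity matrix, so that the list has an absolute length $q_0$.

Suppose every member moves a mean-zero unit function $\varphi$ by at most $\delta$. By (E1) and (E2), all permutation matrices, and all matrices $\operatorname{diag}(g,\dots,g,I)$ with $g\in SO(3)$, move $\varphi$ by at most $C\delta$.

Fix $M$. For any signs $\epsilon_i$, the rotation by angles $(\epsilon_1\theta,\dots,\epsilon_m\theta)$ in its planes is conjugate to such a block matrix by a permutation. It therefore moves $\varphi$ by at most $3C\delta$. Let $Q$ average these rotations over uniform $\theta$ and independent uniform signs. On the character $\nu\in\mathbb Z^m\setminus\{0\}$ of the torus of rotations, $Q$ acts as the scalar $\Pr(\sum_i\epsilon_i\nu_i=0)\le1/2$. Hence

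$$
\|\varphi-P_M\varphi\|\le2\|\varphi-Q\varphi\|\le6C\delta .
$$

Averaging over $M$ and using Step 1 gives $1-\sqrt{0.9}\le6C\delta$. So some member $g$ moves $\varphi$ by at least an absolute constant $\delta_0>0$, and then $\|\varphi+g\varphi\|\le\sqrt{4-\delta_0^2}$. Since the list contains the identity, $\|P-\Pi\|\le\lambda_0$ for an absolute $\lambda_0<1$.

*Step 3: general $q$.* Use all products of $j=\lfloor\ln q/\ln q_0\rfloor$ members. This list has length at most $q$, and $\lambda_0^j\le q^{-c_0}$. ∎

Let $g$ be a product of $\ell$ independent uniform members of $\mathcal G$. For unit vectors $u,v$ and integers $t\ge1$, Lemma 3 implies

$$
\Big|\mathbb E\langle u,gv\rangle^{2t}-\int x_1^{2t}\,d\sigma\Big|\le\lambda^\ell . \tag{4}
$$

Indeed, the representation of $O(d)$ on symmetric tensors of order $2t$ is equivalent, hence orthogonally equivalent, to a subrepresentation of $L^2(\sigma)$. On these tensors, $\mathbb E\,g^{\otimes2t}$ is therefore within $\lambda^\ell$ of its Haar average. Now evaluate at the unit tensors $u^{\otimes2t}$ and $v^{\otimes2t}$.

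The integral in (4) equals $\prod_{i<t}\frac{2i+1}{d+2i}$. It is at most $(2t/d)^t$, and equals $1/d$ for $t=1$.

### 4.2 POMDP Construction

For the rest of §4, let $d\ge3$ and $q\ge q_0$. The *rotation POMDP* is blind and has one action for each member of $\mathcal G$. Its state set is a finite subset of $S^{d-1}$ that contains the initial state $e_1$, and whose convex hull contains the ball of radius $\eta$. Action $g$ moves state $s$ to a random state with mean $\eta gs$. The reward is $\langle e_1,s\rangle\in[-1,1]$ for every action.

The matrix $F$ whose rows are the states satisfies $T^gF=\eta Fg^\top$ and $R_{\cdot,a}=Fe_1$. It is thus a lossless compression of dimension $d$. If $g_w$ denotes the composition of the actions in $w$, then

$$
f(w,a)=\eta^{2|w|}\langle e_1,g_we_1\rangle .
$$

Consider any blind $k$-state POMDP with the same actions. Fix $\ell\ge1$, and feed it independent uniform words $w_0,w_1,\dots$ of length $\ell$. Let $s_n$ be its state after $n$ words. Put $g_n=g_{w_n}$ and $\xi_n=g_{n-1}\cdots g_0e_1$, and define

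$$
y_n(s)=\mathbb E\big[\xi_n\mathbf 1\{s_n=s\}\big],\qquad\Phi_n=\sum_s|y_n(s)| .
$$

Write $y_n(s)=|y_n(s)|\,u_{n,s}$ with $u_{n,s}$ a unit vector. Note that $|y_0(s)|=b_0'(s)$.

**Lemma 4.** *With $w$ uniform of length $\ell$,*

$$
|y_{n+1}(s')|=\sum_s|y_n(s)|\;\mathbb E_w\big[T'^w_{ss'}\langle u_{n+1,s'},g_wu_{n,s}\rangle\big]. \tag{5}
$$

*If all plan values agree with those of the rotation POMDP to within $\delta$, then for every $N$,*

$$
R'_{\max}\Phi_N\ge\eta^{2\ell N}\big(1/d-\lambda^{\ell N}\big)-2\delta . \tag{6}
$$

*Proof.* Given $s_n$, the pair $(w_n,s_{n+1})$ is independent of $\xi_n$. Hence $y_{n+1}(s')=\sum_s\mathbb E_w[T'^w_{ss'}g_w]\,y_n(s)$. The inner product with $u_{n+1,s'}$ gives (5).

For (6), fix an action $a$ and put $w=w_0\cdots w_{N-1}$. Then

$$
\mathbb E\big[f'(w,a)\langle e_1,\xi_N\rangle\big]=\eta'^{\,\ell N}\sum_sR'(s,a)\langle e_1,y_N(s)\rangle\le R'_{\max}\Phi_N .
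$$

With $f$ in place of $f'$, the left side is $\eta^{2\ell N}\mathbb E\langle e_1,\xi_N\rangle^2$. Apply (4) with $t=1$, and use $|f-f'|\le2\delta$. ∎

In particular, for a surrogate, $\Phi_N$ cannot decay at a faster exponential rate than $\eta^{2\ell N}$.

### 4.3 Short Horizons

**Lemma 5.** *For every integer $1\le t\le c_0h/8$, a surrogate of the rotation POMDP has $k\ge\frac12\big(d/(512t)\big)^{t/2}$ states.*

*Proof.* We may assume $2t<d$. Put $\mu=(2t/d)^t$, and let $\ell$ be the least integer with $\lambda^\ell\le\mu$. By (4), for every unit vector $v$,

$$
\mathbb E_w\max_{s'}|\langle u_{n+1,s'},g_wv\rangle|\le\Big(\sum_{s'}\mathbb E_w\langle u_{n+1,s'},g_wv\rangle^{2t}\Big)^{1/(2t)}\le(2k\mu)^{1/(2t)} .
$$

The matrices $T'^w$ are stochastic, so summing (5) over $s'$ gives $\Phi_{n+1}\le(2k\mu)^{1/(2t)}\Phi_n$. By (6), $\eta^{4t\ell}\le2k\mu$.

On the other hand, $\eta^{4t}\ge\eta^{c_0h/2}=\lambda^{1/2}$ and $\eta^{4t}\ge16^{-t}$. Therefore $\eta^{4t\ell}\ge16^{-t}\lambda^{(\ell-1)/2}\ge16^{-t}\sqrt\mu$. Combining the two inequalities proves the claim. ∎

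### 4.4 Long Horizons

When $h\ge d$, a sharp bound requires following the whole trajectory. A surrogate must keep an approximate orbit inside a union of $k$ small caps. We bound the probability of this by adapting the expander hitting argument of Ajtai et al. (1987).

**Theorem 2.** *Let $d\ge3$, $q_0\le q\le q_0^d$ and $h\ge d$. Then*

$$
(ch/d)^{(d-1)/2}\le K\le(Ch/d)^{(d-1)/2}.
$$

*The lower bound also holds for the number of states of any POMDP with rewards in $[-1,1]$ that matches all plan values of the rotation POMDP to within $c/d^2$.*

*Proof.* The upper bound is (3), since $q\le q_0^d$.

For the lower bound, put $\alpha=c_0h/32$, so that $\lambda^{1/2}=\eta^{16\alpha}$. If $\alpha<d$, the claim is trivial for small $c$. So assume $r:=\sqrt{d/\alpha}\le1$.

A spherical cap of Euclidean radius $\rho$ has measure at most $(C\rho)^{d-1}$, and at least $(\rho/C)^{d-1}$ when $\rho\le1$. Let $\kappa$ be the measure of a cap of radius $r$. Splitting the sphere into annuli gives

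$$
\zeta:=\int e^{-\alpha|x-e_1|^2}d\sigma(x)\le\sum_{j\ge0}e^{-dj^2}\big(C(j+1)r\big)^{d-1}\le2(Cr)^{d-1}.
$$

Hence $e^{8d}\zeta/\kappa\le C_1^d$ for an absolute $C_1\ge1$.

*Step 1: passing to trajectories.* Let $D_n=|u_{n+1,s_{n+1}}-g_nu_{n,s_n}|$. Unit vectors satisfy $\langle u,v\rangle=1-|u-v|^2/2\le e^{-|u-v|^2/2}$. Inserting this in (5) and iterating gives $\Phi_N\le\mathbb E\exp(-\frac12\sum_{n<N}D_n^2)$. By Jensen's inequality,

$$
\Phi_N^{4\alpha}\le\mathbb E\exp\Big(-2\alpha\sum_{n<N}D_n^2\Big). \tag{7}
$$

*Step 2: removing the states.* Let $U_n$ be the union of the $k$ caps of radius $r$ around the points $u_{n,s}$. Then $\sigma(U_n)\le k\kappa$. If each $x_n$ lies in the cap around $u_{n,s_n}$, then

$$
\alpha|x_{n+1}-g_nx_n|^2\le\alpha(D_n+2r)^2\le2\alpha D_n^2+8d .
$$

Average over these $N+1$ caps, and then enlarge the domain of integration:

$$
\exp\Big(-2\alpha\sum_{n<N}D_n^2\Big)\le\frac{e^{8dN}}{\kappa^{N+1}}\int_{U_0\times\dots\times U_N}\prod_{n<N}e^{-\alpha|x_{n+1}-g_nx_n|^2}\,d\sigma^{N+1}. \tag{8}
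$$

The sets $U_n$ are deterministic, so the right side depends only on the independent matrices $g_n$.

*Step 3: using the spectral gap.* Define $J\varphi(x)=\zeta^{-1}\int e^{-\alpha|x'-x|^2}\varphi(x')\,d\sigma(x')$. This is a symmetric Markov operator, so $\|P^\ell J-\Pi\|=\|(P^\ell-\Pi)J\|\le\lambda^\ell$. Let $I_n$ denote multiplication by the indicator of $U_n$. Since $\|I_n\Pi I_{n+1}\|\le k\kappa$,

$$
\|I_nP^\ell JI_{n+1}\|\le k\kappa+\lambda^\ell .
$$

The expectation of the integral in (8) is $\zeta^N\langle1,I_0P^\ell JI_1\cdots P^\ell JI_N1\rangle$. With (7), we obtain

$$
\Phi_N^{4\alpha}\le\kappa^{-1}\big[C_1^d(k\kappa+\lambda^\ell)\big]^N. \tag{9}
$$

*Step 4: choosing $\ell$.* Let $\ell$ be the least integer with $\lambda^{\ell/2}\le\frac12C_1^{-d}$. Since $q\le q_0^d$, we also have $\lambda^{\ell/2}\ge C_2^{-d}$ for an absolute $C_2$.

Suppose $k\le(ch/d)^{(d-1)/2}$. As $h/d=32/(c_0r^2)$, a small enough $c$ ensures $k\kappa\le\frac12(C_1C_2)^{-d}$. The bracket in (9) is then at most $\lambda^{\ell/2}=\eta^{16\alpha\ell}$. Moreover, $\kappa^{-1/(4\alpha)}\le(C/r)^{r^2/4}\le C_3$. Thus

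$$
\Phi_N\le C_3\,\eta^{4\ell N}\qquad\text{for all }N. \tag{10}
$$

For a surrogate, this contradicts (6) as $N\to\infty$.

*Step 5: approximate values.* Take the least $N$ with $\theta:=\eta^{2\ell N}\le1/(2(C_3+1)d)$. Since $\eta^{2\ell}\ge C_2^{-d/(8\alpha)}\ge C_2^{-1/8}$, we have $\theta\ge c/d$. Also $\lambda^{\ell N}\le\theta$. If $R'_{\max}\le1$, then (6) and (10) give

$$
2\delta\ge\theta\big(1/d-(C_3+1)\theta\big)\ge\theta/(2d).
$$

So $\delta>c/d^2$ for a suitable absolute constant $c$. ∎

For fixed $d$, the lower bound therefore persists at an error tolerance that does not shrink as the horizon grows.

### 4.5 All Horizons

**Theorem 3.** *Let $d\ge3$ and $q_0\le q\le q_0^d$, and put $\Lambda=\binom{d+\lceil h\rceil}{d}$. Then $\Lambda^c\le K\le\Lambda^C$.*

*Proof.* Let $m=\min(d,h)$. Taking $j=\lceil h\rceil$ in (2) gives $K\le108\,q\Lambda^{3/2}$. Since $q\le\min(2^h,q_0^d)$ and $\Lambda\ge2^m$, the upper bound follows.

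For the lower bound, note that $\ln\Lambda\le Cm\ln(e\max(d,h)/m)$. Put $t=\lfloor c_1m\rfloor$, where $c_1=\min(c_0/8,1/(512e))$. If $t\ge1$, apply Lemma 5. If $t=0$, then $m<1/c_1$, and we use $K\ge d\ge3$. In both cases,

$$
\ln K\ge cm\ln(ed/m).
$$

This settles $h\le d$. For $h>d$ it gives $\ln K\ge cd$, while Theorem 2 gives $\ln K\ge\frac d3\ln(eh/d)-Cd$. A convex combination of these two inequalities yields $\ln K\ge cd\ln(eh/d)$. ∎

## 5 A Further Bound for a Fixed Discount

When $q$ and $\eta$ are fixed, (2) is polynomial in $d$. A different example shows that its degree is nearly optimal, even with two actions and one observation. We need a code estimate, proved by the symmetrisation method that Wootters (2013) used for list decoding.

**Lemma 6.** *Let $|\mathcal A|=q$, let $\ell,m\ge1$, and put $M=q^\ell$. There are signs $\chi(i,t,a)$, for $i\le m$, $t\le\ell$ and $a\in\mathcal A$, with the following property. If $c_w(i)=\prod_{t\le\ell}\chi(i,t,w_t)$, then every $\varphi:\mathcal A^\ell\to\mathbb R$ satisfies*

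$$
\frac1m\sum_i\Big|\sum_w\varphi(w)c_w(i)\Big|\le\|\varphi\|_2+\beta\|\varphi\|_1,\qquad\beta=4\sqrt{\frac{2\ln(2M)}m}.
$$

*Proof.* Choose the signs independently and uniformly. The vectors $c(i)=(c_w(i))_w$ are independent, and each has orthonormal coordinates. Hence $\mathbb E|\langle\varphi,c(i)\rangle|\le\|\varphi\|_2$.

Let $\epsilon_i$ be further independent signs. Symmetrisation and the contraction principle (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) each cost a factor $2$, and give

$$
\mathbb E\sup_{\|\varphi\|_1\le1}\frac1m\sum_i\Big(|\langle\varphi,c(i)\rangle|-\mathbb E|\langle\varphi,c(i)\rangle|\Big)\le4\,\mathbb E\max_w\Big|\frac1m\sum_i\epsilon_ic_w(i)\Big| .
$$

The right side is at most $\beta$, by the maximal inequality for $M$ subgaussian variables. Some choice of signs makes the supremum at most its mean. ∎

**Theorem 4.** *Fix an integer $q\ge2$ and $\eta\in[1/2,1)$. As $d\to\infty$,*

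$$
d^{\,h/2-2-o(1)}\le K\le O\big(d^{\,h/2+1}\big),
$$

*where the implied constants may depend on $q$ and $\eta$. The lower bound holds already for blind deterministic POMDPs.*

*Proof.* The upper bound is (2) with $j=1$. For the lower bound we may assume $h>2$.

Let $j$ be large, put $m=q^j$, and identify $\{1,\dots,m\}$ with $\mathcal A^j$. Let $n$ be the largest integer with $\eta^n\ge(\ln m)/\sqrt m$. Then $n=(h/2+o(1))j$, so $\ell:=n-j$ is positive and $O(\ln m)$. Take signs from Lemma 6. For large $j$ we have $\beta\le\eta^n/2$.

*The POMDP.* A state consists of a phase modulo $n$ and a vector of signs. In phase $0$ the vector is a single sign $x$, initially $1$, and the reward is $x$. All other phases have reward zero. A round of $n$ steps has two parts.

1. The sign $x$ is copied to $m$ coordinates as part of the first step. At step $t\le\ell$, action $a$ multiplies coordinate $i$ by $\chi(i,t,a)$.
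2. At step $\ell+t$, action $a$ retains the coordinates whose index has $t$-th letter $a$.

The actions $w\in\mathcal A^\ell$ followed by $i\in\mathcal A^j$ thus take $x$ to $c_w(i)x$. Every step is linear in the sign vector. Giving each phase its own block of coordinates yields a lossless compression of dimension at most $mn$.

*The surrogate.* Given a $k$-state surrogate, put

$$
L=\mathbb E_{w,i}\big[c_w(i)\,T'^wT'^i\big],
$$

with $w$ and $i$ uniform. After $N$ rounds, the original reward is $\prod_{t\le N}c_{w^{(t)}}(i^{(t)})$. Multiply the identity $f'=f$ by this product, and average over all actions. This gives

$$
\eta'^{\,nN}\,b_0'^\top L^NR'_{\cdot,a}=\eta^{nN}\qquad\text{for all }N.
$$

Hence the largest absolute row sum of $L$ is at least $\eta^n$.

Fix a row $s$, and put $\varphi_{s'}(w)=T'^w_{ss'}/M$. Then $\sum_{s'}\|\varphi_{s'}\|_1=1$ and $\|\varphi_{s'}\|_2^2\le\|\varphi_{s'}\|_1/M$. Since $T'^i$ is stochastic, Lemma 6 and the Cauchy–Schwarz inequality give

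$$
\sum_{s''}|L_{ss''}|\le\sum_{s'}\mathbb E_i\Big|\sum_w\varphi_{s'}(w)c_w(i)\Big|\le\sqrt{k/M}+\beta .
$$

As $M=q^n/m=\eta^{-hn}/m$, we conclude that

$$
k\ge\tfrac14M\eta^{2n}=\frac{\eta^{-(h-2)n}}{4m}=m^{h/2-2-o(1)} .
$$

Finally, given $d$, take the largest $j$ with $mn\le d$. Then $m=d^{1-o(1)}$. ∎

For example, with two actions, one observation and $\eta=0.95$, we have $h\approx13.5$. For large $d$, the worst-case number of states then lies between $d^{4.7}$ and $d^{7.8}$.

## 6 Conclusion

Every lossless linear compression can be turned into a genuine POMDP with a larger discount, whose size is bounded independently of the original state space. SARSOP and its bounds apply to this model without modification. The worst-case price is high. For $\eta\ge1/2$, $d\ge3$ and $q_0\le q\le q_0^d$, it is $\binom{d+\lceil h\rceil}{d}^{\Theta(1)}$ states, and it is $(\Theta(h/d))^{(d-1)/2}$ when $h\ge d$.

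The lower bounds concern models that preserve the values of all plans, as lossless compression does. They do not exclude smaller models that preserve only an optimal plan, or solvers redesigned to work with signed beliefs. The exact degree in Theorem 4 also remains open.

## References

Ahmadi AA, Jungers RM, Parrilo PA, Roozbehani M (2014) Joint spectral radius and path-complete graph Lyapunov functions. SIAM J Control Optim 52

Ajtai M, Komlós J, Szemerédi E (1987) Deterministic simulation in LOGSPACE. In: Proc STOC

Barvinok A (2014) Thrifty approximations of convex bodies by polytopes. Int Math Res Not. arXiv:1206.3993

Benvenuti L, Farina L (2004) A tutorial on the positive realization problem. IEEE Trans Autom Control 49

Chen Z, Wu J (2026) The state cost of classical simulation of one-way general quantum finite automata. arXiv:2604.07058

Jaeger H (2000) Observable operator models for discrete stochastic time series. Neural Comput 12

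Karpelevich FI (1951) On the characteristic roots of matrices with nonnegative elements. Izv Akad Nauk SSSR Ser Mat 15

Kassabov M (2007) Symmetric groups and expander graphs. Invent Math 170. arXiv:math/0505624

Kurniawati H, Hsu D, Lee WS (2008) SARSOP: efficient point-based POMDP planning by approximating optimally reachable belief spaces. In: Proc Robotics: Science and Systems

Ledoux M, Talagrand M (1991) Probability in Banach Spaces. Springer

Lu C, Qin M, Song F, Yao P, Zhao M (2024) Quantum pseudorandom scramblers. In: Proc TCC

Lubotzky A, Phillips R, Sarnak P (1986) Hecke operators and distributing points on the sphere I. Comm Pure Appl Math 39

Naszódi M, Nazarov F, Ryabogin D (2020) Fine approximation of convex bodies by polytopes. Amer J Math 142. arXiv:1705.01867

Pillai NS, Smith A (2017) Kac's walk on $n$-sphere mixes in $n\log n$ steps. Ann Appl Probab 27

Poupart P, Boutilier C (2002) Value-directed compression of POMDPs. In: Proc NIPS

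Protasov VY (1996) The joint spectral radius and invariant sets of linear operators. Fundam Prikl Mat 2

Turakainen P (1969) Generalized automata and stochastic languages. Proc Amer Math Soc 21

Wang Z, Crook PA, Tang W, Lemon O (2015) On the linear belief compression of POMDPs: a re-examination of current methods. arXiv:1508.00986

Wootters M (2013) On the list decodability of random linear codes with large error rates. In: Proc STOC
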